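# A Sharp Symmetry Threshold for Learning Neural Networks under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry is a standard explanation for why data should lie on a low-dimensional manifold. Kiani, Wang and Weber showed that neural networks can be hard to learn on manifolds of bounded curvature, using curves assembled from a Gray code. We determine how symmetric a hard manifold can be. Suppose that a fixed compact connected Lie group acts transitively on the data manifold $\mathcal M\subset[0,1]^n$ and changes Euclidean distances by a factor of at most $1+\delta$. We prove that this guarantees polynomial-time learning if $\mathcal M$ has finite fundamental group and $\delta\le n^{-1/2-\Omega(1)}$. In every other case we construct such manifolds, of reach $n^{1/2-o(1)}$, on which single hidden layer networks have superpolynomial statistical query cost.

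We also determine the worst-case cost on both sides of the threshold. For finite fundamental group and $\delta=n^{-\beta}$ with $0<\beta<1/2$, it is $\exp(n^{1-2\beta+o(1)})$. For $\delta=n^{-1/2-\gamma}$ with $\gamma$ small, it is $n^{\Theta(1/\gamma)}$ on spheres but $n^{2^{\Theta(1/\gamma)}}$ on $SO(3)$.

## 1 Introduction

The clearest examples of the manifold hypothesis come from groups. The shifts of a periodic signal form a closed curve, and the poses of a molecule form a copy of $SO(3)$. Once a signal is recorded by finitely many sensors, the symmetry is usually only approximate: rotating two inputs together changes their distance slightly.

Kiani, Wang and Weber [KWW24] studied which geometric assumptions make neural networks learnable. They showed that interpolation succeeds on manifolds with nets of polynomial size, including those whose Ricci curvature is bounded below by a positive constant. They also showed that bounded extrinsic curvature is not enough. For each $\alpha<1/2$ they built a curve of reach $n^\alpha$ on which learning has statistical query (SQ) cost $2^{\Omega(n^{1-2\alpha})}$.

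That curve is pieced together from exponentially many circular arcs. One might hope that such examples disappear once the manifold has to look the same from each of its points. This leads to our question: *How symmetric can a data manifold be while learning on it remains hard?*

The answer depends first on topology. If the fundamental group is infinite, even exact group orbits can be exponentially hard. If it is finite, there is a threshold at distortion $n^{-1/2}$, the error of a Monte Carlo average over $n$ measurements. Any polynomial improvement on that rate forces learnability, with no assumption on curvature, volume or the data distribution. No smaller improvement does. Several of our hard manifolds have reach $\Omega(\sqrt n)$, the order left open in [KWW24].

## 2 Background

### 2.1 Basic Notation

Fix a compact connected Lie group $G$ and a closed subgroup $H$ such that $X=G/H$ has dimension $d\ge1$. Let $o$ be the base point of $X$ and $\mu$ its invariant probability measure. Constants $c,C>0$, including those hidden in $\asymp$, depend only on $(G,H)$ and may change between lines. We fix a bi-invariant Riemannian metric of diameter $1$ on $G$. The ball $B_t$ of radius $t\le1$ about the identity has Haar measure $|B_t|\asymp t^{\dim G}$.

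By [Mos57] we may identify $X$ with an orbit of an orthogonal representation of $G$ on some $\mathbb R^m$. When $X=G$, we use a faithful realization by orthogonal matrices, with the Frobenius norm. We write $|\cdot|$ for the norm of $\mathbb R^m$ and $\|\cdot\|$ for other Hilbert norms, and we set $[z]=\min(1,|z|)$.

### 2.2 Learning Setting

Targets are feedforward ReLU networks with real weights and biases. A network has *size* $S$ if its widths and the magnitudes of its parameters are at most $S$. Labels are noiseless, and error is measured in $L^2(\mathcal D)$ for the input distribution $\mathcal D$.

A statistical query is a function $\phi(x,y)\in[-1,1]$. With tolerance $\tau$, it may be answered by any number within $\tau$ of $\mathbb E_{x\sim\mathcal D}\,\phi(x,f(x))$. The *SQ cost* of a class is the least $Q$ such that an algorithm knowing $\mathcal D$ learns every target, with probability at least $2/3$, from $Q$ queries of tolerance $1/Q$.

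**Manifold symmetry restrictions.** We measure symmetry by the distortion of Euclidean distances.

**Definition 2.1.** For $0\le\delta\le1$, a smooth map $F:X\to[0,1]^n$ is *$\delta$-symmetric* if
$$\|F(gx)-F(gy)\|\le(1+\delta)\|F(x)-F(y)\|\qquad\text{for all }g\in G,\ x,y\in X.$$
If $F$ is also an embedding, we call $\mathcal M=F(X)$ a *$\delta$-symmetric copy* of $X$.

A $0$-symmetric copy is an orbit of a group of rigid motions. Let $\operatorname{Cost}_X(n,\delta,a)$ be the supremum, over $\delta$-symmetric copies with their uniform distribution, of the SQ cost of learning single hidden layer networks of size $n^a$ to error $1/2$.

We use Federer's description of the reach of a closed submanifold [Fed59, Theorem 4.18]:
$$\operatorname{Rch}(\mathcal M)=\inf_{p\ne q\in\mathcal M}\frac{\|q-p\|^2}{2\operatorname{dist}(q-p,T_p\mathcal M)}.\tag{1}$$
A closed manifold in the unit cube has reach at most $\sqrt n/2$.

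### 2.3 Related works

The closest work is [KWW24], which builds on the lower bounds of [DV21, CGKM22]. Work on learning under symmetry has mostly concerned invariant *targets*. It includes sample complexity gains [TJ23], hardness results [KLLJW24], and an exponential gap between enforcing exact and approximate invariance [TW25]. Here the symmetry constrains only the input manifold.

Our upper bound combines group averaging of an embedding [AMM85], quasirandomness of groups [Gow08], and nearly orthogonal vectors as an obstruction to low dimension [Wel74, Alo03]. Our examples use random Fourier features [RR07], whose relative error was studied in [CP17, CJWW23] and whose quadrature variants appear in [DDR17]. Gromov [Gro22] uses related maps to build immersions of small curvature. Combining scales and coloring patches follows Assouad [Ass83]. The final SQ step applies the variance argument of [CGKM22] to periodic targets like those of [SVWX17, Sha18]. Our contribution is the threshold and the matching geometric bounds around it.

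## 3 Learnability results

**Theorem 3.1 (Symmetry threshold).** *Fix $X$ and a sequence $\delta_n\in[0,1]$.*

1. *Suppose that $\pi_1(X)$ is finite and that $\delta_n\le n^{-1/2-\gamma}$ for some $\gamma>0$ and all large $n$. Fix $a,L\ge1$. Under any distribution on any $\delta_n$-symmetric copy of $X$, networks with $L$ hidden layers and size $n^a$ can be learned to error $n^{-a}$ with $\operatorname{poly}(n)$ time and samples. Their SQ cost is also $\operatorname{poly}(n)$.*
2. *In every other case, along an infinite sequence of $n$, there are $\delta_n$-symmetric copies of $X$ of reach $n^{1/2-o(1)}$ on which single hidden layer networks of size $n$ have SQ cost $n^{\omega(1)}$. This holds at error $1/2$ under the uniform distribution.*

The table summarizes the quantitative results for fixed $a\ge1$ and small $\gamma>0$.

| Space $X$ | Distortion $\delta$ | $\operatorname{Cost}_X(n,\delta,a)$ |
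|---|---|---|
| $\pi_1$ infinite | $0$ | $2^{\Omega(n)}$ |
| $\pi_1$ finite | $n^{-\beta}$, $0<\beta<1/2$ | $\exp(n^{1-2\beta+o(1)})$ |
| $\pi_1$ finite | $n^{-1/2-o(1)}$ | $n^{\omega(1)}$ |
| $\pi_1$ finite | $n^{-1/2-\gamma}$ | $\operatorname{poly}(n)$ |
| $S^d$ under $SO(d+1)$, $d\ge2$ | $n^{-1/2-\gamma}$ | $n^{\Theta(a/\gamma)}$ |
| semisimple $G$ acting on itself | $n^{-1/2-\gamma}$ | $n^{2^{\Theta(a/\gamma)}}$ |

### 3.1 Sampleable regime

Approximate symmetry alone bounds the covering numbers of the manifold.

**Theorem 3.2.** *Let $\pi_1(X)$ be finite, $0<\gamma\le1$, and $n\ge n_0(X,\gamma)$. Suppose that $\delta\le n^{-\gamma}\sqrt{k/n}$ for an integer $1\le k\le n$. For every $a\ge1$, each $\delta$-symmetric copy of $X$ is covered by $n^{k\,2^{Ca/\gamma}}$ balls of radius $n^{-a}$.*

*For $X=S^d$, $G=SO(d+1)$, $d\ge2$ and $k=1$, already $n^{Ca/\gamma}$ balls suffice.*

*Proof sketch.* Averaging over $G$ gives an exactly symmetric copy in Hilbert space. Suppose that a very small group element moves a point far. The resulting chord lies mostly in irreducible representations of large dimension, so its random translates are almost orthogonal. The corresponding chords of $\mathcal M$ are then almost orthogonal too, up to an error governed by $\delta$. For small $\delta$ there is no room for them in $\mathbb R^n$. We repeat this at successively finer scales. Appendix B gives the full proof. ∎

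Learnability follows by the interpolation argument of [KWW24], which we record together with its SQ version.

**Proposition 3.3.** *Let the targets be $\Lambda$-Lipschitz and bounded by $\Lambda\ge\epsilon$. If $N$ balls of radius $\epsilon/(4\Lambda)$ cover $\mathcal M$, then the nearest neighbor rule attains error $\epsilon$ with probability $1-p$ from $O(N\Lambda^2/(\epsilon^2p))$ samples. The SQ cost is $O(N\Lambda^2/\epsilon^2)$.*

*Proof.* Partition $\mathcal M$ into $N$ cells of diameter at most $\epsilon/(2\Lambda)$. On a cell containing a sample, the nearest neighbor error is at most $\epsilon/2$. After $S$ samples, the other cells have expected mass at most $N/S$. Markov's inequality gives the first claim.

For the second, query $y\mathbf 1_U(x)/\Lambda$ for each cell $U$ of positive mass. This estimates the mean label on $U$ to within $\Lambda\tau/\mathcal D(U)$. Clipping to $[-\Lambda,\Lambda]$ also bounds the error by $2\Lambda$. The total $L^2$ error is therefore at most $\epsilon/2+(2N\Lambda^2\tau)^{1/2}$. Take $\tau=\epsilon^2/(8N\Lambda^2)$. ∎

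For networks with $L$ hidden layers and size $n^a$ we can take $\Lambda=n^{O(aL)}$. Theorem 3.2 with $k=1$ thus proves Theorem 3.1(1). The nearest neighbor learner does not need to know $G$ or $F$.

### 3.2 Hard regime with bounded curvature

**Theorem 3.4.** *In each case below and for large $n$, there is a $\delta$-symmetric copy of $X$ with the stated reach. Under its uniform distribution, single hidden layer networks of size $n$ have the stated SQ cost at error $1/2$.*

- *(a) If $\pi_1(X)$ is infinite and $\delta=0$: reach at least $c\sqrt n$ and cost at least $e^{cn}$.*
- *(b) If $C\sqrt{\log n/n}\le\delta\le1$: reach at least $c\sqrt n$ and cost at least $e^{c\delta^2n}$.*
- *(c) If $\delta=n^{-1/2-\gamma_n}$ with $\gamma_n\to0$: reach $n^{1/2-o(1)}$ and cost $n^{\omega(1)}$.*

*Proof sketch.* In (a), $X$ maps equivariantly onto a circle, which we wind with exponentially large integer frequencies. In (b), we dilate $X$ and apply random Fourier features.

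Part (c) has to beat the distortion of independent random features. We stack many scales, each with amplitude $n^{-\gamma_n}$ times that of the previous one. For distant pairs, the previous scale dominates the distance and hides the error. For close pairs, we reduce the error by stratifying the frequencies. Full proofs are in Appendices C and D. ∎

If the condition on $\delta_n$ in Theorem 3.1(1) fails, then $\delta_n\ge n^{-1/2-\gamma_n}$ along a subsequence, with $\gamma_n\to0$. Parts (a) and (c) therefore prove Theorem 3.1(2). Part (b) is tight in the following sense.

**Corollary 3.5.** *If $\pi_1(X)$ is finite, $0<\beta<1/2$ and $a\ge1$, then $\operatorname{Cost}_X(n,n^{-\beta},a)=\exp(n^{1-2\beta+o(1)})$.*

*Proof.* The lower bound is Theorem 3.4(b). For the upper bound, apply Theorem 3.2 and Proposition 3.3 with $k=\lceil n^{1-2\beta+2\gamma}\rceil$ and arbitrarily small fixed $\gamma<\beta$. ∎

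### 3.3 Cost near the threshold

The exponent $2^{Ca/\gamma}$ in Theorem 3.2 arises from an iteration and may look wasteful. It is attained.

**Theorem 3.6.** *Fix $a\ge1$ and $0<\gamma\le1/(32m)$. Let $\delta=n^{-1/2-\gamma}$, with $n$ sufficiently large.*

- *(a) For $X=S^d$, $G=SO(d+1)$ and $d\ge2$, we have $n^{ca/\gamma}\le\operatorname{Cost}_X(n,\delta,a)\le n^{Ca/\gamma}$.*
- *(b) For semisimple $G$ acting on $X=G$ by left translation, we have $n^{2^{ca/\gamma}}\le\operatorname{Cost}_X(n,\delta,a)\le n^{2^{Ca/\gamma}}$.*

The upper bounds follow from Section 3.1, and the lower bounds are proved in Appendix D. The difference comes from isotropy. On a sphere, distances must be nearly independent of direction. On a group they may depend on direction relative to an invariant frame, which lets each scale be a *power* of the previous one. The manifold $S^3$ falls under (a) for $SO(4)$ and under (b) for $SU(2)$.

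## 4 Discussion

The hardness result of [KWW24] extends to smooth, exactly homogeneous manifolds whose reach has the largest possible order. The obstruction to extending it further is a finite fundamental group. For compact homogeneous spaces, this is equivalent to admitting an invariant metric of positive Ricci curvature [Ber95]. Theorem 3.1(1) is thus a counterpart of the Ricci criterion of [KWW24] in which the embedded manifold need not satisfy any curvature bound.

Our lower bounds are unconditional but apply only to SQ algorithms. Lattice methods can learn noiseless periodic targets under Gaussian inputs [SZB21], so a cryptographic version may need different targets. We have not optimized the constant in the reach. It also remains to decide which behavior in Theorem 3.6 holds for a general $G/H$.

## Appendix A. Auxiliary statements

The three facts in this section are classical.

**Lemma A.1.** *If $\pi_1(X)$ is finite, the semisimple group $G'=[G,G]$ acts transitively on $X$. Otherwise there is a nontrivial character $\chi:G\to S^1$ that is trivial on $H$.*

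*Proof.* The quotient $G/G'H$ is a torus. If it is trivial, then $X=G'/(G'\cap H)$. Both $\pi_1(G')$ and $\pi_0(G'\cap H)$ are finite, so $\pi_1(X)$ is finite. Otherwise the torus supplies $\chi$, which induces a fibration $X\to S^1$ with compact fibers. The image of $\pi_1(X)$ then has finite index in $\mathbb Z$, so $\pi_1(X)$ is infinite. ∎

**Lemma A.2.** *Let $G$ be semisimple and let $\pi$ be a unitary representation.*

1. *If all its irreducible components have dimension at most $D$, then $\|\pi(g)-I\|\le CDt$ for $g\in B_t$.*
2. *If all have dimension greater than $D$, then $\int_G|\langle\pi(g)u,v\rangle|^2dg\le\|u\|^2\|v\|^2/D$.*

*Proof.* Consider a component with highest weight $\lambda$. Each factor in Weyl's dimension formula is at least $1$, and a simple root $\alpha$ contributes $1+\langle\lambda,\alpha^\vee\rangle$. By semisimplicity the simple coroots span the Cartan algebra. Hence $\lambda$, and so every weight, has norm at most $CD$. An element of $B_t$ is conjugate to $\exp Y$, with $Y$ of norm at most $t$ in the Cartan algebra. This proves (1).

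For (2), decompose $u=\sum u_i$ and $v=\sum v_i$ along orthogonal irreducible subspaces. Schur orthogonality and the triangle inequality bound the $L^2(G)$ norm of the matrix coefficient by $\sum_i\|u_i\|\|v_i\|/\sqrt D\le\|u\|\|v\|/\sqrt D$. ∎

**Lemma A.3.** *For $1\le k\le n$, among any $2n^k$ unit vectors in $\mathbb R^n$ there are two whose inner product has magnitude at least $\kappa=\frac14\sqrt{k/n}$.*

*Proof.* Welch's bound [Wel74] states that $N$ unit vectors satisfy $\sum_{i,j}\langle u_i,u_j\rangle^{2k}\ge N^2/\binom{n+k-1}{k}$. Apply it to $N=2\binom{n+k-1}{k}\le2n^k$ of the vectors. The off-diagonal terms sum to at least $N$, so one is at least $1/N$. Finally, $N\le2(2en/k)^k\le(16n/k)^k$. ∎

## Appendix B. Deferred proofs: covering bounds

### B.1 Averaging and chords

By Lemma A.1 we may assume that $G$ is semisimple. Put $f=F/\sqrt n$ and define $\xi(x)\in L^2(G;\mathbb C^n)$ by $\xi(x)(g)=f(gx)$. These functions are real-valued and have norm at most $1$. They satisfy $\xi(gx)=\pi(g)\xi(x)$ for the right regular representation $\pi$.

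By Definition 2.1, the distances $\|f(x)-f(y)\|$ and $\|\xi(x)-\xi(y)\|$ agree within a factor $1+\delta\le2$. In particular,
$$\big|\,\|f(x)-f(y)\|^2-\|\xi(x)-\xi(y)\|^2\big|\le3\delta\,\|\xi(x)-\xi(y)\|^2.\tag{2}$$

**Lemma B.1.** *Let $N=2n^k$, and let $x_i,y_i\in X$ for $i\le N$ have images under $\xi$ of total diameter at most $R$. Suppose that the chords $\eta_i=\xi(y_i)-\xi(x_i)$ all have length $\ell$ and that $|\langle\eta_i,\eta_j\rangle|\le\theta$ for $i\ne j$. Then*
$$\kappa\ell^2\le4\theta+24\delta R^2.$$

*Proof.* Assume $\ell>0$. The vectors $u_i=f(y_i)-f(x_i)$ have length at least $\ell/2$. Combine (2) with the identity
$$2\langle q-p,q'-p'\rangle=\|q-p'\|^2+\|p-q'\|^2-\|q-q'\|^2-\|p-p'\|^2.$$
This gives $|\langle u_i,u_j\rangle|\le\theta+6\delta R^2$ for $i\ne j$. By Lemma A.3, one of these inner products has magnitude at least $\kappa\ell^2/4$. ∎

### B.2 Proof of Theorem 3.2 for general $X$

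Let $\omega(t)=\max_{g\in B_t}\|\xi(go)-\xi(o)\|\le2$. Since $B_t$ is invariant under conjugation, the same quantity results from any base point. For $t,\theta\in(0,1]$, set
$$D=\frac{32N^2}{\theta^2|B_t|},\qquad t'=\frac{c\,\theta^3t^{\dim G}}{N^2}\le t.$$

Fix $g\in B_{t'}$ and write $\eta=\xi(go)-\xi(o)=\eta'+\eta''$. Here $\eta'$ is the projection onto the irreducible components of dimension at most $D$. This projection commutes with $\pi$. Lemma A.2(1) therefore gives $\|\eta'\|\le CDt'\le\theta/2$, provided $c$ is small.

Draw $g_1,\dots,g_N$ independently and uniformly from $B_t$. Since $\|\eta''\|\le2$, Lemma A.2(2) gives
$$\mathbb E\sum_{i<j}|\langle\pi(g_i)\eta'',\pi(g_j)\eta''\rangle|^2\le\frac{8N^2}{D|B_t|}=\frac{\theta^2}4.$$
For some choice of the $g_i$, all these inner products have magnitude at most $\theta/2$. Adding the contribution of $\eta'$ gives $|\langle\pi(g_i)\eta,\pi(g_j)\eta\rangle|\le\theta$ for $i\ne j$.

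Apply Lemma B.1 to $x_i=g_io$ and $y_i=g_igo$. Their images lie within $2\omega(t)$ of $\xi(o)$, so we may take $R=4\omega(t)$. Maximizing over $g$ gives $\kappa\,\omega(t')^2\le4\theta+384\,\delta\,\omega(t)^2$. By hypothesis $\delta/\kappa\le4n^{-\gamma}$. For large $n$ we have $n^{-\gamma/2}\le1/2$ and
$$\omega(t')^2\le16\,\theta\sqrt n+n^{-\gamma/2}\omega(t)^2.$$

Take $\theta=n^{-2a-2}$, $t_0=1$ and $t_{j+1}=(t_j)'$. Then
$$\omega(t_j)^2\le32\,\theta\sqrt n+4n^{-j\gamma/2}.$$
At $j=\lceil(4a+4)/\gamma\rceil$ this implies $2\sqrt n\,\omega(t_j)\le n^{-a}$. Moreover,
$$\log(1/t_{i+1})\le\dim G\cdot\log(1/t_i)+Cak\log n,$$
so $\log(1/t_j)\le k\,2^{Ca/\gamma}\log n$. The group is covered by $Ct_j^{-\dim G}$ balls of radius $t_j$. Under $g\mapsto F(go)$, each maps into a ball of radius $n^{-a}$. ∎

### B.3 Proof of Theorem 3.2 for spheres

By Schoenberg's theorem [Sch42], points at angle $u$ satisfy
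$$\langle\xi(x),\xi(y)\rangle=\sum_{l\ge0}c_lP_l(\cos u),\qquad c_l\ge0.$$
The $P_l$ are the Gegenbauer polynomials of $S^d$, normalized by $P_l(1)=1$, and each is a positive definite kernel. For $d\ge2$ and $l\ge1$ they have two standard properties [Sze75, §§4.9, 7.32]:

- $P_l(\cos u)=\mathbb E\cos(Zu)$ for a random integer $Z$ with $|Z|\le l$ and $\mathbb EZ^2=l(l+d-1)/d$.
- $|P_l(\cos u)|\le C(lu)^{-1/2}$ for $0<u\le\pi/2$.

Now let $\omega(t)$ be the largest value of $\|\xi(x)-\xi(y)\|$ at angle at most $t\le1$. Choose $C_1\ge1$ so that $P_l(\cos t)\le1/2$ whenever $lt\ge C_1$. When $lt<C_1$, the first property gives $1-P_l(\cos(t/C_1))\ge c(lt)^2$. Evaluating distances at the angles $t$ and $t/C_1$ yields
$$\sum_lc_l[lt]^2\le C\omega(t)^2.\tag{3}$$

Let $N=2n$ and $0\le u\le tn^{-7}$. On a great circle, place $x_i$ at position $it/(2N)$ and $y_i$ at position $it/(2N)+u$. Points with different indices are at angle between $t/(8n)$ and $t$. We bound the degree $l$ term of $\langle\eta_i,\eta_j\rangle$ for $i\ne j$.

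- If $l\le n^5/t$, Cauchy–Schwarz bounds it by $2c_l(1-P_l(\cos u))\le c_ll^2u^2\le n^{-4}c_l[lt]^2$.
- If $l>n^5/t$, the second property bounds it by $Cn^{-2}c_l=Cn^{-2}c_l[lt]^2$.

By (3), Lemma B.1 applies with $\theta=Cn^{-2}\omega(t)^2$ and $R=\omega(t)$. For large $n$ it gives
$$\omega(tn^{-7})^2\le C(n^{-3/2}+n^{-\gamma})\,\omega(t)^2\le n^{-\gamma/2}\omega(t)^2.$$
Thus $2\sqrt n\,\omega(n^{-7j})\le n^{-a}$ for $j=\lceil4(a+1)/\gamma\rceil$. Covering $S^d$ by $Cn^{7jd}$ caps of radius $n^{-7j}$ finishes the proof. ∎

## Appendix C. Deferred proofs: SQ lower bounds

In Appendices C and D, all networks have one hidden layer and the required error is $1/2$.

**Lemma C.1.** *Let $\mathcal D$ be a distribution on $[0,1]^n$ whose independent samples satisfy $\Pr[\|x-x'\|\le r]\le e^{-h}$, where $r>0$ and $h\ge1$. Then networks of size $Ch\sqrt n/r$ have SQ cost at least $ce^{h/3}$.*

*Proof.* Necessarily $r<\sqrt n$. Let $T$ be the $1$-periodic function equal to $4|u|-1$ on $[-\frac12,\frac12]$. Draw $w\sim N(0,hr^{-2}I)$ and $b\sim\operatorname{Unif}[0,1]$ independently.

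Suppose $\|x-x'\|>r$. Modulo $1$, the phase $\langle w,x\rangle+b$ is uniform and independent of $w$. The phase difference between $x$ and $x'$ is a wrapped Gaussian of variance $v\ge h$, with density
$$1+2\sum_{j\ge1}e^{-2\pi^2vj^2}\cos(2\pi ju)=1+O(e^{-h}).$$
So the values of $T(\langle w,\cdot\rangle+b)$ at $x$ and $x'$ are within total variation distance $Ce^{-h}$ of two independent uniform variables on $[-1,1]$.

Let $U=\lceil2h\sqrt n/r\rceil+1$. Replace $T$ by the continuous function that agrees with it on $[-U,U]$ and is constant outside. This is a sum of $O(U)$ ReLUs. Also replace $w$ by $0$ if some coordinate exceeds $r^{-1}\sqrt{2h(h+\log n)}$ in magnitude. We obtain a random network $f$ of the stated size. By Gaussian tail bounds, these changes affect the value at any fixed input with probability $O(e^{-h})$. The total variation bound therefore holds for $(f(x),f(x'))$ too.

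Let $Y$ be an independent uniform variable on $[-1,1]$. For a query $\phi$, put $\phi_0=\mathbb E\phi(x,Y)$ and $\bar\phi(x,y)=\phi(x,y)-\mathbb E_Y\phi(x,Y)$. Then
$$\mathbb E_f\big(\mathbb E_x\phi(x,f(x))-\phi_0\big)^2=\mathbb E_{x,x'}\mathbb E_f\,\bar\phi(x,f(x))\bar\phi(x',f(x'))\le Ce^{-h}.\tag{4}$$

Fix the learner's randomness and answer each query by $\phi_0$. By Chebyshev's inequality, all $Q$ answers are valid except with probability $CQ^3e^{-h}$ over $f$. The output $\hat f$ of this run is independent of $f$, and we may clip it to $[-1,1]$. The function $\phi=(\hat f(x)-y)^2/4$ has $\phi_0\ge1/12$, while success requires its true mean to be at most $1/16$. By (4), that event has probability at most $Ce^{-h}$. Success with probability $2/3$ thus requires $Q\ge ce^{h/3}$. ∎

**Lemma C.2.** *Let $F:X\to[0,1]^n$ be $\delta$-symmetric. Suppose that, for some $A>0$ and $0<s\le c$,*
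$$\|F(x)-F(y)\|\ge A\,[(x-y)/s]\qquad\text{for all }x,y\in X.$$
*Then $F$ is an embedding. Under the uniform distribution on $F(X)$, networks of size $C\log(1/s)\sqrt n/A$ have SQ cost at least $cs^{-1/3}$.*

*If $F$ also extends to $\mathbb R^m$ with $\|dF\|\le CA/s$ and $\|d^2F\|\le CA/s^2$, then $F(X)$ has reach at least $cA$.*

*Proof.* The lower bound makes $F$ an injective immersion. Let $\mu_F$ be the uniform distribution on $F(X)$, pulled back to $X$. Symmetry gives $\mu_F(U)\le2^d\mu_F(gU)$ for measurable $U$, and averaging over $g$ gives $\mu_F\le2^d\mu$. If $\|F(x)-F(y)\|\le A/2$, then $|x-y|\le s$. For independent samples this has probability at most $Cs^d\le Cs$. Apply Lemma C.1.

For the reach, put $\Delta=F(y)-F(x)$. If $|x-y|\ge s$, the ratio in (1) is at least $\|\Delta\|/2\ge A/2$. Otherwise choose $v\in T_xX$ with $|y-x-v|\le C|x-y|^2$. Taylor's theorem gives
$$\|\Delta-dF_xv\|\le CA|x-y|^2/s^2\le C\|\Delta\|^2/A,$$
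so the ratio is at least $cA$. ∎

## Appendix D. Deferred proofs: hard manifolds

Unused coordinates are padded with zeros before we translate by $\frac12\mathbf 1$. We use one observation repeatedly: if $\|F(x)-F(y)\|^2$ is within a factor $1\pm\delta/2$ of a $G$-invariant function, then $F$ is $\delta$-symmetric.

### D.1 Exact orbits: Theorem 3.4(a)

The character in Lemma A.1 defines a map $\chi:X\to S^1\subset\mathbb C$ with $\chi(gx)=\chi(g)\chi(x)$. It sends $\mu$ to the uniform measure. Let $M=\lfloor n/4\rfloor$ and $K=\lceil e^{c_0n}\rceil$, with $c_0$ small. We first find integers $b_1,\dots,b_M\in[-K,K]$ such that
$$\frac1M\sum_j|e^{ib_ju}-1|^2\ge c\,[Ku]^2\qquad(|u|\le\pi).\tag{5}$$

Draw them independently and uniformly. For $u\neq0$, the ratio $|e^{ib_ju}-1|^2/[Ku]^2$ lies in $[0,4]$ and is $CK$-Lipschitz in $u$. Its mean is at least an absolute constant. For $K|u|\le\pi$, this follows from $|e^{ibu}-1|\ge2|bu|/\pi$. For $K|u|>\pi$, it follows from $|\mathbb Ee^{ib_ju}|\le\pi/((2K+1)|u|)\le1/2$. Hoeffding's inequality on a net of $CK$ values of $u$ shows that (5) fails with probability at most $CKe^{-cM}<1$.

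With $\lfloor n/(2m)\rfloor$ copies of $x$, define
$$F(x)=\tfrac12\mathbf 1+c\,\big(x,\dots,x,\chi(x)^{b_1},\dots,\chi(x)^{b_M}\big).$$
This is a $0$-symmetric embedding into the cube, and its uniform distribution is the image of $\mu$. Put $\Delta=F(y)-F(x)$ and $u=\arg(\chi(y)/\chi(x))\in(-\pi,\pi]$. By (5),
$$\|\Delta\|^2\ge cn\big(|x-y|^2+[Ku]^2\big).\tag{6}$$
Independent samples are therefore within distance $c'\sqrt n$ with probability at most $1/K$, where $c'$ does not depend on $c_0$. Lemma C.1 gives cost $e^{cn}$ for size $C\log K\le n$.

For the reach, write $y=\exp(Y)x$ with $Y$ in the Lie algebra and $\|Y\|\le C|x-y|$. Suppose that $|x-y|\le c$ and $K|u|\le1$. Then $\chi(\exp(tY))=e^{itu}$, so the curve $t\mapsto F(\exp(tY)x)$ has acceleration at most
$$C\sqrt n\,(|x-y|^2+K^2u^2)\le C\|\Delta\|^2/\sqrt n.$$
By Taylor's theorem, this bounds the distance from $\Delta$ to the tangent space. For all other pairs, (6) gives $\|\Delta\|\ge c\sqrt n$. By (1), the reach is at least $c\sqrt n$. ∎

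### D.2 Stratified Fourier features: Theorem 3.4(b)

Let $\bar q(z)=2-2\,\mathbb E\cos\langle v,z\rangle$, with $v$ uniform in the unit ball of $\mathbb R^m$. This function is radial, positive away from $0$, and asymptotic to $|z|^2/(m+2)$ at $0$. A one-dimensional marginal of $v$ has a density of bounded variation. Hence
$$|\bar q(z)-2|\le C/|z|,\qquad\bar q(z)\asymp[z]^2.\tag{7}$$

**Lemma D.1.** *For $\rho\ge N\ge C$ there is a smooth map $\Phi:\mathbb R^m\to\mathbb R^N$ with $\|\Phi\|=1$, with $\|d\Phi\|,\|d^2\Phi\|\le1$, and with coordinates bounded by $C/\sqrt N$. The quantity $q(z)=\|\Phi(u+z)-\Phi(u)\|^2$ does not depend on $u$, and for $|z|\le\rho$,*
$$|q(z)-\bar q(z)|\le C\sqrt{\frac{\log\rho}{N}}\;\min\Big(1,\frac{1+|z|}{N^{1/m}}\Big)\,[z]^2.\tag{8}$$

*Proof.* Let $b=\lfloor(N/2)^{1/m}/2\rfloor$. The grid of side $1/b$ cuts the unit ball into at most $N/2$ cells of positive volume. Their relative volumes satisfy $p_j\le C/N$. Choose $v_j$ uniformly in cell $j$, independently, and put
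$$\Phi(u)=\big(\sqrt{p_j}\,e^{i\langle v_j,u\rangle}\big)_j.$$
Everything except (8) is immediate, and $\mathbb Eq=\bar q$.

Write $z=rw$ with $|w|=1$. Then $q(z)/[z]^2=\sum_jp_j\psi(v_j)$, where
$$\psi(v)=\frac{2-2\cos(r\langle v,w\rangle)}{[r]^2}.$$
On the unit ball, $\psi$ takes values in $[0,4]$ and is $2(1+r)$-Lipschitz in $v$. Its oscillation on a cell is thus at most $R=C\min(1,(1+r)/b)$. Since $\sum_jp_j^2\le C/N$, Hoeffding's inequality bounds the probability of a deviation $\lambda R/\sqrt N$ by $2e^{-c\lambda^2}$.

The function $\psi$ extends continuously to $r=0$ and is $C\rho$-Lipschitz in $(r,w)\in[0,\rho]\times S^{m-1}$. Take $\lambda=C\sqrt{\log\rho}$ and a union bound over a net of mesh $\rho^{-3}$, which has at most $\rho^C$ points. The discretization error is $C\rho^{-2}\le CN^{-1/2-1/m}$, which is absorbed in (8). ∎

To prove Theorem 3.4(b), take $s=\exp(-c_0\delta^2n)$, with $c_0$ small. The lower bound on $\delta$ ensures that $s\le1/n$. Apply Lemma D.1 with $N=n$ and $\rho=C/s$, and set
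$$F(x)=\tfrac12\mathbf 1+c\sqrt n\,\Phi(x/s).$$
By (7) and (8), squared distances are within a factor $1\pm\delta/2$ of the invariant function $c^2n\,\bar q((x-y)/s)$. Lemma C.2 applies with $A\asymp\sqrt n$, uniformly for small $c_0$. It gives reach $c\sqrt n$ and cost $e^{c\delta^2n}$ for size $Cc_0\delta^2n\le n$. ∎

### D.3 Stacking scales: Theorems 3.4(c) and 3.6(a)

Let $0<\gamma\le1/(32m)$, and consider scales $1=s_0>s_1>\dots>s_J$. Assume that
$$n^\gamma\text{ exceeds a large constant},\qquad J\log(n/s_J)\le n^{\gamma/2}.\tag{9}$$
Put $n'=\lfloor n/(J+1)\rfloor\ge\sqrt n$, $\alpha=n^{-\gamma}$ and $\varepsilon=n^{-1/2+\gamma/2}$.

An *$(s,t)$-block* is a smooth map $\Psi:X\to\mathbb R^{n'}$ with coordinates bounded by $C/\sqrt{n'}$, together with a $G$-invariant function $Q(x,y)\asymp[(x-y)/s]^2$, such that
$$\big|\,\|\Psi(x)-\Psi(y)\|^2-Q(x,y)\big|\le\begin{cases}\varepsilon\alpha^2\,Q(x,y)&\text{if }|x-y|\le t,\\ \varepsilon\,Q(x,y)&\text{otherwise.}\end{cases}$$

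**Lemma D.2.** *Suppose that $\Psi_l$ is an $(s_l,s_{l-1})$-block for $1\le l\le J$. Let $\Psi_0(x)$ consist of $\lfloor n'/m\rfloor$ copies of $x$, scaled to be an isometry. Then*
$$F=\tfrac12\mathbf 1+c\sqrt{n'}\,\big(\Psi_0,\alpha\Psi_1,\dots,\alpha^J\Psi_J\big)$$
*is $n^{-1/2-\gamma}$-symmetric. It satisfies the distance bound of Lemma C.2 with $s=s_J$ and $A\asymp\sqrt{n'}\,\alpha^J$.*

*Proof.* The image lies in the cube if $c$ is small. Let $Q_0=|x-y|^2\asymp[x-y]^2$ and $Q=\sum_l\alpha^{2l}Q_l$. Level $0$ has no error. If $|x-y|\le s_{l-1}$, level $l$ contributes error at most $\varepsilon\alpha^2\cdot\alpha^{2l}Q_l$. Otherwise $Q_l\asymp1\asymp Q_{l-1}$, and it contributes at most
$$\varepsilon\alpha^{2l}Q_l\le C\varepsilon\alpha^2\cdot\alpha^{2(l-1)}Q_{l-1}.$$
The total error relative to $Q$ is thus at most $C\varepsilon\alpha^2=Cn^{-1/2-3\gamma/2}\le\frac12n^{-1/2-\gamma}$. The last block gives the distance bound. ∎

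**Fourier blocks.** Let $s_l=n^{-l/(4m)}$. Take $\Phi$ from Lemma D.1 with $N=n'$ and $\rho=Cn/s_l$, and set
$$\Psi_l(x)=\Phi(x/s_l),\qquad Q_l(x,y)=\bar q((x-y)/s_l).$$
By (9), $\sqrt{\log\rho/n'}\le Cn^{-\gamma/4}\varepsilon$. For $|x-y|\le s_{l-1}$, the minimum in (8) is at most $2n^{1/(4m)-1/(2m)}\le2\alpha^2$. So $\Psi_l$ is an $(s_l,s_{l-1})$-block.

The stacked map $F$ is defined on all of $\mathbb R^m$. Its $j$th derivative, for $j=1,2$, has norm at most $C\sqrt{n'}\sum_l\alpha^ls_l^{-j}$. Successive terms grow by a factor of at least $2$, so this is at most $CA/s_J^j$. Lemma C.2 now gives
$$\text{reach}\ge c\,\frac{n^{1/2-\gamma J}}{\sqrt J},\qquad\text{SQ cost}\ge c\,n^{J/(12m)}\quad\text{for size }CJ^{3/2}n^{\gamma J}\log n.\tag{10}$$

For Theorem 3.4(c), we may assume $\gamma_n\ge(\log n)^{-1/2}$, since increasing $\gamma_n$ strengthens the claim. Take $\gamma=\gamma_n$ and $J=\lceil\gamma_n^{-1/2}\rceil$. Then (9) holds for large $n$, while $J\to\infty$ and $\gamma J\to0$. In (10), the reach is $n^{1/2-o(1)}$, the size is $n^{o(1)}$, and the cost is $n^{\omega(1)}$.

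For Theorem 3.6(a), take $J=\lfloor a/(2\gamma)\rfloor$. For large $n$, the size in (10) is at most $n^a$ and the cost is at least $n^{ca/\gamma}$. ∎

### D.4 Faster scales on groups: Theorem 3.6(b)

Let $X=G\subset\mathbb R^m$ be a group of orthogonal matrices. We keep the notation of Section D.3 and assume (9).

**Lemma D.3.** *If $t\le n^{-2}$ and $s=t^{5/4}\ge s_J$, then there is an $(s,t)$-block.*

*Proof.* Put $T=t^{3/4}$. Fix a smooth $\varphi\ge0$ supported in $[-1,1]^m$ with $\sum_{\nu\in\mathbb Z^m}\varphi(u-\nu)^2=1$. Set $\varphi_\nu(x)=\varphi(x/T-\nu)$, and color each index $\nu$ by its residue in $(\mathbb Z/3)^m$. Distinct indices of the same color have supports at distance at least $T$.

Keep the indices for which $\varphi_\nu$ is not identically zero on $G$. For each, choose $g_\nu\in G$ in the support. Then $|\nu|\le C/T$, and $|x-g_\nu|\le CT$ on the support. Define
$$\lambda_\nu(x)=g_\nu^{-1}x+\nu\in\mathbb R^m.$$

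Take $\Phi$ and $q$ from Lemma D.1 with $N=\lfloor n'/3^m\rfloor$ and $\rho=t^{-3}$. With $e_{\nu\bmod3}$ denoting the standard basis of $\mathbb R^{3^m}$, put
$$\Psi(x)=\sum_\nu\varphi_\nu(x)\,\Phi(\lambda_\nu(x)/s)\otimes e_{\nu\bmod3}.$$
At most one index of each color is active at any point. So $\|\Psi\|=1$, and the coordinates of $\Psi$ are bounded by $C/\sqrt{n'}$.

Set $z=(x^{-1}y-I)/s$ and $Q(x,y)=q(z)$. Both are invariant under left translation, and $|z|=|x-y|/s$. All arguments of $q$ in this proof have norm at most $C/(Ts)\le\rho$. By (8) and (9), on that range $q$ differs from $\bar q$ by a relative error of at most $C\varepsilon_0$, where $\varepsilon_0=n^{-\gamma/4}\varepsilon$. In particular $Q\asymp[z]^2$.

*Close pairs.* Suppose $|x-y|\le t$. Since $t<T$, indices of the same color that are active at $x$ and at $y$ coincide. Hence
$$\|\Psi(x)-\Psi(y)\|^2=S+\sum_\nu\varphi_\nu(x)\varphi_\nu(y)\,q(z_\nu),$$
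where $S=\sum_\nu(\varphi_\nu(x)-\varphi_\nu(y))^2$ and $z_\nu=g_\nu^{-1}(y-x)/s$. The weights $\varphi_\nu(x)\varphi_\nu(y)$ sum to $1-S/2$. Since $|z|\le(t/s)[z]$, we have
$$S\le C|x-y|^2/T^2\le C\sqrt t\,[z]^2.$$
For each active index we also have
$$|z_\nu-z|=|(g_\nu^{-1}-x^{-1})(y-x)|/s\le CT|z|\le C\sqrt t\,[z].$$
The function $\sqrt q$ is $1$-Lipschitz and satisfies $\sqrt{q(z)}\le2[z]$. Therefore
$$\big|\,\|\Psi(x)-\Psi(y)\|^2-q(z)\big|\le C\sqrt t\,[z]^2\le CQ/n\le\varepsilon\alpha^2Q.$$

*Distant pairs.* Suppose $|x-y|>t$. Then
$$\langle\Psi(x),\Psi(y)\rangle=\sum_{\nu\equiv\nu'\ (\mathrm{mod}\ 3)}\varphi_\nu(x)\varphi_{\nu'}(y)\Big(1-\tfrac12\,q\Big(\frac{\lambda_{\nu'}(y)-\lambda_\nu(x)}s\Big)\Big),$$
and the weights sum to at most $1$ by Cauchy–Schwarz. For $\nu=\nu'$, the numerator has norm $|x-y|>t$. For distinct active indices, it has norm at least $1-CT>t$. So every argument of $q$ here, and also $z$, has norm at least $t/s\ge\sqrt n$. By (7) and (8), $q=2+O(\varepsilon_0)$ at all of them. Both $\|\Psi(x)-\Psi(y)\|^2$ and $Q$ thus equal $2+O(\varepsilon_0)$, and they differ by at most $\varepsilon Q$. ∎

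Fix $a$ and $\gamma$, and let $J=\lfloor a/(2\gamma)\rfloor\ge16m$. Use Fourier blocks for the first $8m$ levels, which reach the scale $n^{-2}$. Use Lemma D.3 for the remaining levels, so that
$$s_J=n^{-2(5/4)^{J-8m}}.$$
Condition (9) holds for large $n$, because $J$ is constant and $\log(1/s_J)=O_{a,\gamma}(\log n)$. Lemmas D.2 and C.2 give an $n^{-1/2-\gamma}$-symmetric copy of $G$. On it, networks of size $O_{a,\gamma}(n^{a/2}\log n)\le n^a$ have SQ cost at least
$$c\,s_J^{-1/3}\ge n^{2^{ca/\gamma}}.$$
This proves Theorem 3.6(b). ∎
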